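\documentclass[11pt,a4paper]{article}
\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\rst}{\mathcal{RST}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A Short Proof of Deformation Robustness for\\ Roto-Scale-Translation Equivariant CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equivariant network is most useful when its equivariance survives small distortions of the input. Gao, Lin, and Zhu stated such a stability theorem for roto-scale-translation equivariant CNNs ($\rst$-CNNs). We correct the statement and give a short, self-contained proof. A correction is necessary: the printed inequality takes a supremum over all scale channels, and it fails for every network whose output depends on its input, because one term lacks a scale factor. With that factor restored, we prove the theorem at every scale under the original assumptions. The printed inequality follows, with its constants, on all scales above an explicit threshold. The proof moves the deformation from the image to the filter, one patch at a time, and uses the fact that the assumed bound on the filters is a bound on their Dirichlet energy. One elementary inequality for $H^1$ functions then controls both terms of the error.
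\end{abstract}

\section{Introduction}

Two views of an object seldom differ by an exact symmetry. Group-equivariant CNNs \cite{cohen} respond predictably to exact transformations, and one would like to know how much of this remains when the image is also slightly warped. For the group $\rst$ of planar rotations, dilations, and translations, the main theorem of Gao, Lin, and Zhu \cite[Theorem~1]{gao} asserts that
\begin{align}
\label{eq:printed}
\big\|x^{(L)}[D_gD_\tau x]-D_gx^{(L)}[x]\big\|\le 2^{\beta+1}\big(4L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\big)\|x\|.
\end{align}
Here $x^{(L)}[x]$ is the output of $L$ layers, $g\in\rst$ has dilation factor $2^\beta$, $D_\tau$ warps the image along a field $\tau$, and $2^{j_L}$ is the radius of the last filters. The norm on the left is a supremum over the scale channels $\alpha\in\R$.

The argument in \cite{gao} first converts a weighted $l_2$ bound on the filter coefficients into three families of $L^1$ bounds. It then treats non-expansiveness, commutation with $D_\tau$, and displacement of the output separately, and refers to \cite{zhu} for the last two. We show that the proof becomes much shorter if one stays in $L^2$. It also becomes apparent that the relevant filter radius in channel $\alpha$ is $2^{j_L+\alpha}$, which tends to zero at fine scales, so that \eqref{eq:printed} has to be amended. The paper makes three contributions:
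\begin{enumerate}
\item We derive all the spatial estimates from one inequality for warped $H^1$ functions and Cauchy--Schwarz on a patch. The sums over channels, rotations, and scales are handled once, for all the estimates together.
\item We prove stability at every scale, with no additional assumption (Theorem~\ref{thm:main}). In particular, \eqref{eq:printed} holds as written when the supremum is taken over $\alpha\ge\beta+1-L$.
\item We show that \eqref{eq:printed} is false with the supremum over all $\alpha\in\R$, and that the dependence on $\alpha$ in Theorem~\ref{thm:main} is exact (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Related Works}

\noindent\textbf{Stability from regular filters.} The plan of commuting a deformation through the layers and absorbing it in the last filter is due to Mallat \cite{mallat}. It was adapted to kernel networks in \cite{bietti}, and to decomposed filters in DCFNet \cite{dcfnet} and its equivariant successors \cite{rotdcf,zhu,gao}, which are the closest works to this one. We keep their plan, their centering of the features, their change of variables in the commutator, and their weighted Cauchy--Schwarz inequality over channels. What we replace is the spatial analysis. This is customarily done by Schur's test, that is, by splitting the error into integral kernels and integrating each kernel in each of its two variables; see \cite[Lemma~4.9]{chung} for a recent example.

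\noindent\textbf{Stability from regular inputs.} Another approach restricts the input to a class on which $D_\tau$ is close to the identity, such as band-limited functions \cite{wiatowski} or $H^1$ \cite{koller}. Up to its constant and its localization, our Lemma~\ref{lemma:warp} is the inequality of Koller et al.\ \cite{koller}, with the usual proof along segments (see also \cite[Section~3]{getter}). We apply it to the filters and to the filtered signals, so the input need only be in $L^2$. For affine perturbations, King et al.\ \cite{king} likewise obtain stability of individual coefficients from an $L^2$ estimate on the perturbed filter. The fact that the energies of all patches integrate to a multiple of the energy of the image is used in \cite{bietti}.

The ingredients are thus known, and the simplification lies in how they are combined. We are not aware of an earlier proof along these lines, or of an earlier correction of \eqref{eq:printed}.

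\section{Roto-Scale-Translation Equivariant CNNs}

This section recalls the model of \cite{gao}.

\subsection{Preliminaries}

\noindent\textbf{Group.} Let $R_\eta$ be the rotation by $\eta$. The group $\rst$ is $S^1\times\R\times\R^2$ with the product
\begin{align*}
(\eta,\beta,v)\cdot(\theta,\alpha,u)=(\eta+\theta,\ \beta+\alpha,\ v+2^\beta R_\eta u).
\end{align*}
The circle $S^1$ carries the uniform probability measure. We write $B_r$ for the disk of radius $r$ about the origin and $\|\cdot\|_2$ for the norm of $L^2(\R^2)$.

\noindent\textbf{Features and group action.} A feature in layer $l$ is a function $y(u,\theta,\alpha,\lambda)$ of a position, an angle, a scale, and a channel $\lambda\in\{1,\dots,M_l\}$. An input $x(u,\lambda)$ is square integrable in $u$, and is regarded as a feature in layer $0$ that is independent of $(\theta,\alpha)$. In every layer, $g=(\eta,\beta,v)$ acts by
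\begin{align}
\label{eq:action}
D_gy(u,\theta,\alpha,\lambda)=y\big(2^{-\beta}R_{-\eta}(u-v),\theta-\eta,\alpha-\beta,\lambda\big).
\end{align}

\subsection{Equivariant Architecture}

For functions on the plane, put $K_wf(u)=\int f(u+z)w(z)\,dz$. The linear part of layer $l$ is
\begin{align}
\label{eq:layer}
\ck_ly(\cdot,\theta,\alpha,\lambda)&=\sum_{\lambda'}\int_\R\int_{S^1}K_w\big[y(\cdot,\theta+\theta',\alpha+\alpha',\lambda')\big]\,d\theta'd\alpha',\\
\label{eq:slice}
\text{where}\quad w(z)&=2^{-2\alpha}W^{(l)}_{\lambda',\lambda}\big(2^{-\alpha}R_{-\theta}z,\theta',\alpha'\big).
\end{align}
For $l=1$, the variables $\theta',\alpha'$ and their integrals are absent. Given a pointwise nonlinearity $\sigma$ and biases $b^{(l)}(\lambda)$, the $\rst$-CNN is
\begin{align*}
x^{(0)}[x]=x,\qquad x^{(l)}[x]=\sigma\big(\ck_lx^{(l-1)}[x]+b^{(l)}\big).
\end{align*}
We need the following direction of \cite[Proposition~1]{gao}, whose standard proof is in Appendix~\ref{app:equiv}.

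\begin{prop}
\label{prop:equiv}
For all $l$ and all $g\in\rst$, we have $x^{(l)}[D_gx]=D_gx^{(l)}[x]$.
\end{prop}

\section{Robust Equivariance to Input Deformation}

\subsection{Decomposition of Convolutional Filters}

Let $\{\psi_k\}_{k\ge1}$ be the Fourier--Bessel (FB) basis, which consists of the Dirichlet eigenfunctions of $-\Delta$ on $B_1$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $\{\varphi_m\}$ be the real Fourier basis of $S^1$, and let $\{\xi_n\}_{n\ge1}$ be the Dirichlet eigenfunctions of $[-1,1]$. Extend $\psi_k$ and $\xi_n$ by zero, and set $\psi_{j,k}(u)=2^{-2j}\psi_k(2^{-j}u)$. The filters are continuous functions of the form
\begin{align*}
W^{(1)}_{\lambda',\lambda}(u)&=\sum_ka^{(1)}_{\lambda',\lambda}(k)\psi_{j_1,k}(u),\\
W^{(l)}_{\lambda',\lambda}(u,\theta,\alpha)&=\sum_{k,m,n}a^{(l)}_{\lambda',\lambda}(k,m,n)\psi_{j_l,k}(u)\varphi_m(\theta)\xi_n(\alpha),\qquad l>1.
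\end{align*}
Their size is measured by $\|a\|_{\rm FB}^2=\sum_k\mu_ka(k)^2$ and $\|a(\cdot,n)\|_{\rm FB}^2=\sum_{k,m}\mu_ka(k,m,n)^2$.

\begin{rmk}
The normalization of the bases is implicit in \cite{gao}. We take $\|\psi_k\|_2^2=\pi$, as in \cite{dcfnet}, and we take $\varphi_m$ and $\xi_n$ of unit $L^2$ norm. Choosing $\|\psi_k\|_2=1$ instead only shrinks the admissible filters, so that convention is covered too.
\end{rmk}

\subsection{Stability under Input Deformation}

The norm of a feature of layer $l$ at a single scale, and its full norm, are
\begin{align*}
\|y\|_{[\alpha]}^2=\frac1{M_l}\sum_\lambda\int_{S^1}\|y(\cdot,\theta,\alpha,\lambda)\|_2^2\,d\theta,\qquad \|y\|=\sup_{\alpha\in\R}\|y\|_{[\alpha]}.
\end{align*}
The latter is the norm of \cite{gao}, for inputs as well as hidden layers. Changing variables in \eqref{eq:action} gives
\begin{align}
\label{eq:norm-action}
\|D_gy\|_{[\alpha]}=2^\beta\|y\|_{[\alpha-\beta]}.
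\end{align}
A $C^1$ field $\tau:\R^2\to\R^2$ acts on the spatial variable alone, by $D_\tau f(u)=f(u-\tau(u))$. We write $|\tau|_\infty=\sup_u|\tau(u)|$, and $|\nabla\tau|_\infty$ for the supremum of the operator norm of $\nabla\tau$. The assumptions are those of \cite{gao}.

\noindent\textbf{(A1):} The function $\sigma$ is $1$-Lipschitz.

\noindent\textbf{(A2):} The numbers $p_{\lambda',\lambda}=\pi\|a^{(1)}_{\lambda',\lambda}\|_{\rm FB}$ and, for each $l>1$, $p_{\lambda',\lambda,n}=\pi\|a^{(l)}_{\lambda',\lambda}(\cdot,n)\|_{\rm FB}$ satisfy
\begin{align}
\label{eq:A2-first}
\sup_\lambda\sum_{\lambda'}p_{\lambda',\lambda}&\le1, & \sup_{\lambda'}\sum_\lambda p_{\lambda',\lambda}&\le\frac{M_1}{M_0},\\
\label{eq:A2}
\sup_\lambda\sum_{\lambda',n}p_{\lambda',\lambda,n}&\le1, & \sum_n\sup_{\lambda'}\sum_\lambda p_{\lambda',\lambda,n}&\le\frac{M_l}{2M_{l-1}}.
\end{align}

\noindent\textbf{(A3):} $|\nabla\tau|_\infty<1/5$.

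\begin{thm}
\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}. For every input $x$, every $L\ge1$, every $g=(\eta,\beta,v)\in\rst$, and every $\alpha\in\R$,
\begin{align}
\label{eq:main}
\big\|x^{(L)}[D_gD_\tau x]-D_gx^{(L)}[x]\big\|_{[\alpha]}\le2^{\beta+1-L}\Big(5L|\nabla\tau|_\infty+\tfrac54\,2^{-j_L-(\alpha-\beta)}|\tau|_\infty\Big)\|x\|.
\end{align}
In particular,
\begin{align}
\label{eq:recovered}
\sup_{\alpha\ge\beta+1-L}\big\|x^{(L)}[D_gD_\tau x]-D_gx^{(L)}[x]\big\|_{[\alpha]}\le2^{\beta+1}\big(4L|\nabla\tau|_\infty+2^{-j_L}|\tau|_\infty\big)\|x\|.
\end{align}
\end{thm}

Appendix~\ref{app:main} contains the proof. The next result, proved in Appendix~\ref{app:sharp}, shows that the factor $2^{-(\alpha-\beta)}$ is already forced by constant fields $\tau\equiv v$. For these, $D_\tau$ is the translation $T_v=D_{(0,0,v)}$. We call a network \emph{constant} if $\|x^{(L)}[x]-x^{(L)}[0]\|=0$ for every input $x$.

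\begin{prop}
\label{prop:sharp}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $C(\alpha)$ be the least constant such that
\begin{align}
\label{eq:best}
\big\|x^{(L)}[T_vx]-x^{(L)}[x]\big\|_{[\alpha]}\le C(\alpha)\,|v|\,\|x\|\qquad\text{for all $x$ and $v$.}
\end{align}
Then $C(\alpha)=2^{-\alpha}C(0)$, and $C(0)>0$ unless the network is constant. Consequently every non-constant network violates \eqref{eq:printed} for some $x$ and $\tau$. Such networks exist for every $L$.
\end{prop}

\begin{rmk}
The factor is lost in \cite[Proposition~3(d)]{gao}, where the displacement at all scales is bounded through $\int|\nabla W|$. The dilation in \eqref{eq:slice} preserves $\int|W|$ and $\int|u||\nabla W|$, but it multiplies $\int|\nabla W|$ by $2^{-\alpha}$. Our counterexample uses no rotations, so it also applies to \cite[Theorem~2]{zhu}. It does not affect \cite{dcfnet,rotdcf}, which have no scale channel.
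\end{rmk}

\begin{rmk}
Only the term in $|\tau|_\infty$ depends on the scale. If the output is warped along with the input, then \eqref{eq:commuted} below, Proposition~\ref{prop:equiv}, and \eqref{eq:norm-action} give a bound in the full norm:
\begin{align*}
\big\|x^{(L)}[D_gD_\tau x]-D_gD_\tau x^{(L)}[x]\big\|\le2^{\beta+1-L}\,5L|\nabla\tau|_\infty\|x\|.
\end{align*}
The decay in $L$ arises because \textbf{(A2)} makes each layer a contraction. The centered features obey a similar exponential bound, so the decay does not mean that depth reduces the relative error.
\end{rmk}

\appendix

\section{Proof of Proposition~\ref{prop:equiv}}
\label{app:equiv}

\begin{proof}
View a feature as a function of $h=(\theta,\alpha,u)\in\rst$ and $\lambda$, so that $D_gy(h,\lambda)=y(g^{-1}h,\lambda)$. Substituting $z=2^\alpha R_\theta u'$ in \eqref{eq:layer} and writing $h'=(\theta',\alpha',u')$, we get
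\begin{align}
\label{eq:group-form}
\ck_ly(h,\lambda)=\sum_{\lambda'}\iiint y(hh',\lambda')\,W^{(l)}_{\lambda',\lambda}(u',\theta',\alpha')\,du'd\theta'd\alpha'.
\end{align}
For $l=1$, take $h'=(0,0,u')$ and integrate in $u'$ only. Since $g^{-1}(hh')=(g^{-1}h)h'$, the operator $\ck_l$ commutes with $D_g$. So do the addition of a bias and the pointwise map $\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout, $\eps=|\nabla\tau|_\infty$. The theorem follows by induction from three bounds on a linear layer.

\begin{prop}
\label{prop:layer}
Under \textbf{(A2)} and \textbf{(A3)}, for every $l\ge1$, $\alpha\in\R$, and $y$ with $\|y\|<\infty$,
\begin{enumerate}[label=(\alph*)]
\item $\|\ck_ly\|_{[\alpha]}\le\frac12\|y\|$;
\item $\|(D_\tau-I)\ck_ly\|_{[\alpha]}\le\frac54\,2^{-j_l-\alpha}|\tau|_\infty\|y\|$;
\item $\|(\ck_lD_\tau-D_\tau\ck_l)y\|_{[\alpha]}\le5\eps\|y\|$.
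\end{enumerate}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:layer}}

We first estimate the effect of a warp on an $H^1$ function, and then treat a single planar filter.

\begin{lemma}
\label{lemma:warp}
Let $s:\R^2\to\R^2$ be $C^1$ with $|\nabla s|_\infty\le\eps\le1/5$. Then $z\mapsto z-s(z)$ is a diffeomorphism whose Jacobian $J$ satisfies $|1-J|\le\frac{11}5\eps$. For $f\in L^2(\R^2)$, $h\in H^1(\R^2)$, and measurable $\Omega\subseteq\R^2$,
\begin{align*}
\|D_sf\|_2\le\tfrac54\|f\|_2,\qquad\|D_sh-h\|_{L^2(\Omega)}\le\tfrac54\sup_\Omega|s|\;\|\nabla h\|_2.
\end{align*}
\end{lemma}

\begin{proof}
The map is bijective by the contraction principle, and the singular values of its derivative lie in $[1-\eps,1+\eps]$. It is therefore a diffeomorphism with $(1-\eps)^2\le J\le(1+\eps)^2$, which gives the bounds on $|1-J|$ and $\|D_sf\|_2$. For smooth $h$ of compact support,
\begin{align*}
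|D_sh-h|\le|s|\int_0^1D_{ts}|\nabla h|\,dt.
\end{align*}
Take the $L^2(\Omega)$ norm and apply the bound just proved to each field $ts$. The general case follows by density.
\end{proof}

\begin{lemma}
\label{lemma:filter}
Let $w\in H^1_0(B_r)$, extended by zero, and put $N(w)=\sqrt\pi\,r^2\|\nabla w\|_2$. Under \textbf{(A3)}, the following bounds hold for the operator norms on $L^2(\R^2)$:
\begin{align*}
\|K_w\|\le\tfrac12N(w),\qquad\|(D_\tau-I)K_w\|\le\frac{5|\tau|_\infty}{4r}N(w),\qquad\|K_wD_\tau-D_\tau K_w\|\le5\eps N(w).
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $F(u)=\int f(u+z)E_u(z)\,dz$, where each $E_u$ vanishes outside $B_R$. By Cauchy--Schwarz, $|F(u)|^2\le\|E_u\|_2^2\int_{B_R}|f(u+z)|^2dz$. Integrating in $u$ gives
\begin{align}
\label{eq:patch}
\|F\|_2\le\sqrt\pi\,R\,\sup_u\|E_u\|_2\,\|f\|_2.
\end{align}
We also have Poincar\'e's inequality $\|w\|_2\le\frac r2\|\nabla w\|_2$, because $B_1\subset[-1,1]^2$ implies $\mu_1\ge\pi^2/2>4$.

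The first bound is \eqref{eq:patch} with $E_u=w$. Taking $E_u=-\nabla w$ gives $\|\nabla K_wf\|_2\le r^{-1}N(w)\|f\|_2$, so the second bound is Lemma~\ref{lemma:warp} with $h=K_wf$.

For the third, fix $u$ and let $s(z)=\tau(u+z)-\tau(u)$. Then $|\nabla s|_\infty=\eps$ and $|s(z)|\le\eps|z|$. Substituting $z'=z-s(z)$ in $D_\tau K_wf(u)=\int f(u-\tau(u)+z')w(z')\,dz'$ yields
\begin{align*}
(K_wD_\tau-D_\tau K_w)f(u)=\int(D_\tau f)(u+z)\,E_u(z)\,dz,\qquad E_u=w-J\,D_sw.
\end{align*}
Since $|z-s(z)|\ge\frac45|z|$, both $w$ and $D_sw$ vanish outside $B_R$ for $R=\frac54r$. On $B_R$ we have $|s|\le\eps R$. Lemma~\ref{lemma:warp}, now with $h=w$, gives
\begin{align*}
\|E_u\|_2\le\|w-D_sw\|_2+\tfrac{11}5\eps\|D_sw\|_2\le\big(\tfrac{25}{16}+\tfrac{11}8\big)\eps r\|\nabla w\|_2\le3\eps r\|\nabla w\|_2.
\end{align*}
By \eqref{eq:patch} and $\|D_\tau f\|_2\le\frac54\|f\|_2$, the commutator has norm at most $\frac54\cdot3\cdot\frac54\,\eps N(w)\le5\eps N(w)$.
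\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Let $l>1$. The filter $w$ in \eqref{eq:slice} has radius $r=2^{j_l+\alpha}$. As $\int\nabla\psi_k\cdot\nabla\psi_{k'}=\pi\mu_k\delta_{kk'}$,
\begin{align*}
N(w)=\pi\bigg(\sum_k\mu_k\Big|\sum_{m,n}a^{(l)}_{\lambda',\lambda}(k,m,n)\varphi_m(\theta')\xi_n(\alpha')\Big|^2\bigg)^{1/2}\eqqcolon N_{\lambda',\lambda}(\theta',\alpha'),
\end{align*}
which is independent of $(\theta,\alpha)$. Cauchy--Schwarz and Parseval in $\theta'$, followed by the triangle inequality in $n$, give the first of the two bounds
\begin{align}
\label{eq:weights}
\int_{S^1}N_{\lambda',\lambda}(\theta',\alpha')\,d\theta'\le\sum_np_{\lambda',\lambda,n}|\xi_n(\alpha')|,\qquad\int_\R|\xi_n|\le\sqrt2.
\end{align}
The second is Cauchy--Schwarz on $[-1,1]$. In particular, for almost every $(\theta',\alpha')$ the series for $N(w)$ is finite, and so $w\in H^1_0(B_r)$.

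Let $Z$ be the feature on the left of (a), (b), or (c), and let $c$ be the corresponding coefficient of $\|y\|$. Write $Y=\|y(\cdot,\theta+\theta',\alpha+\alpha',\lambda')\|_2$. Apply Minkowski's inequality and Lemma~\ref{lemma:filter} to \eqref{eq:layer}, and then Cauchy--Schwarz with the weight $N_{\lambda',\lambda}$, whose total mass is at most $\sqrt2$ by \eqref{eq:weights} and \eqref{eq:A2}:
\begin{align*}
\|Z(\cdot,\theta,\alpha,\lambda)\|_2^2\le c^2\Big(\sum_{\lambda'}\iint N_{\lambda',\lambda}\,Y\,d\theta'd\alpha'\Big)^2\le\sqrt2\,c^2\sum_{\lambda'}\iint N_{\lambda',\lambda}\,Y^2\,d\theta'd\alpha'.
\end{align*}
Integrate in $\theta$, which removes the shift by $\theta'$, and sum over $\lambda$. By \eqref{eq:weights} and \eqref{eq:A2} again,
\begin{align*}
M_l\|Z\|_{[\alpha]}^2\le\sqrt2\,c^2\sum_n\Big(\sup_{\lambda'}\sum_\lambda p_{\lambda',\lambda,n}\Big)\int_\R|\xi_n(\alpha')|\,M_{l-1}\|y\|_{[\alpha+\alpha']}^2\,d\alpha'\le c^2M_l\|y\|^2.
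\end{align*}
For $l=1$ we have $N(w)=p_{\lambda',\lambda}$, and the same two steps with \eqref{eq:A2-first} read
\[
M_1\|Z\|_{[\alpha]}^2\le c^2\sum_{\lambda,\lambda'}p_{\lambda',\lambda}\|y(\cdot,\lambda')\|_2^2\le c^2M_1\|y\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Set
\begin{align*}
y_l=x^{(l)}[x]-x^{(l)}[0],\qquad e_l=x^{(l)}[D_\tau x]-D_\tau x^{(l)}[x],
\end{align*}
so that $y_0=x$ and $e_0=0$. By \eqref{eq:group-form} and induction, $x^{(l-1)}[0]$ and $\ck_lx^{(l-1)}[0]$ depend only on the channel, and are therefore fixed by $D_\tau$. Moreover, $D_\tau$ commutes with $\sigma(\,\cdot+b^{(l)})$. Thus \textbf{(A1)} gives the pointwise inequalities
\begin{align*}
|y_l|&\le|\ck_ly_{l-1}|,\\
|e_l|&\le|\ck_le_{l-1}|+|(\ck_lD_\tau-D_\tau\ck_l)y_{l-1}|,\\
\big|x^{(L)}[D_\tau x]-x^{(L)}[x]\big|&\le|e_L|+|(D_\tau-I)\ck_Ly_{L-1}|.
\end{align*}
We apply Proposition~\ref{prop:layer} to each in turn. The first gives $\|y_l\|\le2^{-l}\|x\|$. The second then gives $\|e_l\|\le\frac12\|e_{l-1}\|+5\eps\,2^{1-l}\|x\|$, and hence
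\begin{align}
\label{eq:commuted}
\|e_L\|\le2^{1-L}\,5L\eps\|x\|.
\end{align}
The third now gives, for every $\alpha$,
\begin{align*}
\big\|x^{(L)}[D_\tau x]-x^{(L)}[x]\big\|_{[\alpha]}\le2^{1-L}\Big(5L\eps+\tfrac54\,2^{-j_L-\alpha}|\tau|_\infty\Big)\|x\|.
\end{align*}
By Proposition~\ref{prop:equiv}, the difference in \eqref{eq:main} is $D_g$ applied to this one, so \eqref{eq:main} follows from \eqref{eq:norm-action}. Finally, \eqref{eq:recovered} holds because $5\cdot2^{-L}\le4$, and $\frac54\,2^{-L-(\alpha-\beta)}\le1$ for $\alpha\ge\beta+1-L$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Each $C(\alpha)$ is finite by Theorem~\ref{thm:main}. The dilation $S_\gamma=D_{(0,\gamma,0)}$ satisfies $T_{2^\gamma v}S_\gamma=S_\gamma T_v$. By Proposition~\ref{prop:equiv} and \eqref{eq:norm-action}, the invertible substitution
\begin{align*}
(x,v,\alpha)\mapsto(S_\gamma x,\ 2^\gamma v,\ \alpha+\gamma)
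\end{align*}
multiplies the left side of \eqref{eq:best} by $2^\gamma$, and it multiplies $|v|\|x\|$ by $2^{2\gamma}$. Hence $C(\alpha+\gamma)=2^{-\gamma}C(\alpha)$.

Suppose that $C(0)=0$, and let $y=x^{(L)}[x]-x^{(L)}[0]$ for any input $x$. By Proposition~\ref{prop:equiv}, $\|T_vy-y\|_{[\alpha]}=0$ for all $v$ and $\alpha$. We saw above that $\|y\|<\infty$, so $\|T_vy-y\|_{[\alpha]}^2\to2\|y\|_{[\alpha]}^2$ as $|v|\to\infty$. Thus $\|y\|=0$, and the network is constant.

With $g$ the identity and $\tau\equiv v$, inequality \eqref{eq:printed} says that $2^{-\alpha}C(0)\le2^{1-j_L}$ for all $\alpha\in\R$. Letting $\alpha\to-\infty$ forces $C(0)=0$.

For a non-constant network, take $M_l=1$, $b^{(l)}=0$, and $\sigma(t)=\max(t,0)$. Choose the ground states $\psi_1$ and $\xi_1$ positive in the interior of their domains, and put
\begin{align*}
W^{(1)}(u)=\frac{\psi_{j_1,1}(u)}{2\pi\sqrt{\mu_1}},\qquad W^{(l)}(u,\theta,\alpha)=\frac{\psi_{j_l,1}(u)\,\xi_1(\alpha)}{2\pi\sqrt{\mu_1}},\quad l>1.
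\end{align*}
Then \textbf{(A1)} and \textbf{(A2)} hold. The zero input has output zero, whereas the output for $x(u)=e^{-|u|^2}$ is positive everywhere.
\end{proof}

\begin{thebibliography}{10}

\bibitem{bietti}
A.~Bietti and J.~Mairal.
\newblock Group invariance, stability to deformations, and complexity of deep convolutional representations.
\newblock {\em Journal of Machine Learning Research}, 20(1):876--924, 2019.

\bibitem{rotdcf}
X.~Cheng, Q.~Qiu, R.~Calderbank, and G.~Sapiro.
\newblock Rot{DCF}: Decomposition of convolutional filters for rotation-equivariant deep networks.
\newblock In {\em International Conference on Learning Representations}, 2019.

\bibitem{chung}
D.~Chung.
\newblock Random dyadic shift scattering: scale-uniform deformation stability and phase-aligned {H}ilbert multipliers.
\newblock arXiv:2611.33907, 2026.

\bibitem{cohen}
T.~Cohen and M.~Welling.
\newblock Group equivariant convolutional networks.
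\newblock In {\em International Conference on Machine Learning}, pages 2990--2999, 2016.

\bibitem{gao}
L.~Gao, G.~Lin, and W.~Zhu.
\newblock Deformation robust roto-scale-translation equivariant {CNN}s.
\newblock {\em Transactions on Machine Learning Research}, 2022.
\newblock Statements and numbering are quoted from arXiv:2111.10978 (November 2021).

\bibitem{getter}
M.~Getter and S.~I. Trapasso.
\newblock The stability landscape in wave-packet scattering: geometric rigidity and sharp {S}obolev thresholds.
\newblock arXiv:2607.21578, 2026.

\bibitem{king}
E.~J. King, D.~G. Mixon, M.~Perlmutter, and L.~Ver~Hoef.
\newblock Transversal pooling neural networks.
\newblock arXiv:2609.36237, 2026.

\bibitem{koller}
M.~Koller, J.~Gro{\ss}mann, U.~M\"onich, and H.~Boche.
\newblock Deformation stability of deep convolutional neural networks on {S}obolev spaces.
\newblock In {\em IEEE International Conference on Acoustics, Speech and Signal Processing}, 2018.

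\bibitem{mallat}
S.~Mallat.
\newblock Group invariant scattering.
\newblock {\em Communications on Pure and Applied Mathematics}, 65(10):1331--1398, 2012.

\bibitem{dcfnet}
Q.~Qiu, X.~Cheng, R.~Calderbank, and G.~Sapiro.
\newblock {DCFN}et: Deep neural network with decomposed convolutional filters.
\newblock In {\em International Conference on Machine Learning}, pages 4198--4207, 2018.

\bibitem{wiatowski}
T.~Wiatowski and H.~B\"olcskei.
\newblock A mathematical theory of deep convolutional neural networks for feature extraction.
\newblock arXiv:1512.06293, 2015.

\bibitem{zhu}
W.~Zhu, Q.~Qiu, R.~Calderbank, G.~Sapiro, and X.~Cheng.
\newblock Scaling-translation-equivariant networks with decomposed convolutional filters.
\newblock {\em Journal of Machine Learning Research}, 23(68):1--45, 2022.
\newblock Numbering follows arXiv:1909.11193.

\end{thebibliography}

\end{document}
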